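# Sharp empirical complexity of aggregated estimators for least square regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audibert bounded the expected risk $R$ of any aggregating procedure by means of its empirical risk $r$, the Kullback–Leibler divergence $K$ of the aggregating distribution from a prior, and the empirical variance $V$ of the combined functions. This work determines the best bound depending on these three quantities when outputs and predictions lie in $[0,1]$.

First, for any $\eta>0$ and any procedure trained on $N$ points, with high probability either $R\le r$ or

$$R-r-r\log\frac Rr\le\Big(\frac12+\eta\Big)\frac KN\log\Big(1+\frac VR\Big)+C_\eta\frac{K+\log\log(16N)}{N}.$$

The variance thus enters through a logarithm instead of a square root.

Secondly, noiseless examples show that the logarithm cannot be removed and that the constant $1/2$ cannot be lowered. For prescribed values of $r\le1/4$, $V$ and $K\ge1$, and a confidence level of at least $0.999$, we obtain the order of the optimal bound. We also obtain its leading constant when the logarithmic term dominates.

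**Résumé.** Pour des sorties et des prédictions dans $[0,1]$, nous déterminons l'ordre de la meilleure borne PAC-bayésienne valable pour toute procédure d'agrégation et fondée sur le risque empirique, la divergence de Kullback–Leibler et la variance empirique. La variance n'y intervient que par un logarithme, dont la constante optimale est $1/2$.

*MSC:* primary 62G08; secondary 60E15, 94A17

*Keywords:* Aggregation; PAC-Bayesian bounds; Deviation inequalities; Lower bounds; Chaining

## 1. Introduction

Averaging regression functions is useful because their errors cancel. For the square loss, the gain over drawing one function at random is the variance of the combined functions. A cancellation seen on the training set may however be accidental, and a risk bound has to decide how much of it to trust.

In [1], Audibert charged for this variance. Leaving aside confidence terms, his Corollary 4.9 bounds the gap between the expected and empirical risks of any mixture by a multiple of $\sqrt{(r-r_{\min}+V)K/N}+K/N$, where $r_{\min}$ is the least empirical risk of a mixture. For a diverse mixture which fits the data exactly, this is of order $\sqrt{K/N}$. He listed the tightening of his bounds among the questions left open.

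Srebro, Sridharan and Tewari [13] proved a bound for smooth losses which here gives $\sqrt{r\Lambda}+\Lambda$ with $\Lambda=K(\log N)^3/N$. For convex hulls of finite sets, work on restricted isometries [5,10] brings the number of extra logarithms down to two. Burstein, Iosevich and Krause [6] recently reached one logarithm for flat orthogonal matrices at a fixed relative accuracy, which matches the lower bound of [3]. For voting classifiers and a given margin, Larsen and Schalburg [11] found the optimal order. These results do not involve the variance and do not identify a leading constant.

In this paper, we show that the price of averaging is

$$\frac K{2N}\log\Big(1+\frac VR\Big).$$

The logarithm is roughly that of the factor by which averaging reduces the risk. For instance, the worst mixture which fits the data exactly has a risk equivalent to $\frac K{2N}\log\frac{NV}K$ when $K\ge1$ and $NV/K\to\infty$. After setting the framework (Section 2), we review randomized estimators (Section 3). The upper and lower bounds are stated in Section 4, together with extensions of the upper bound to unbounded noise and to the excess risk. Proofs are gathered in Section 6.

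## 2. Framework

We observe $N\ge2$ independent pairs $Z_i=(X_i,Y_i)$ with distribution $\mathbb P$, and $\bar{\mathbb P}$ is their empirical distribution. The model is a jointly measurable family $(f_\theta)_{\theta\in\Theta}$ equipped with a prior $\pi$. Except in Corollary 4.4, we assume

$$Y\in[0,1],\qquad f_\theta(x)\in[0,1]\quad\text{for all }\theta,x.\tag{2.1}$$

For a distribution $\rho$ on $\Theta$, put $f_\rho=\mathbb E_{\rho(d\theta)}f_\theta$. The expected and empirical risks are $R(f)=\mathbb P(Y-f(X))^2$ and $r(f)=\bar{\mathbb P}(Y-f(X))^2$. An *aggregating procedure* $\hat\rho$ is a probability kernel from samples to $\Theta$. We write

$$\hat R=R(f_{\hat\rho}),\quad\hat r=r(f_{\hat\rho}),\quad\hat K=K(\hat\rho,\pi),\quad\hat V=\bar{\mathbb P}\,\mathrm{Var}_{\hat\rho(d\theta)}f_\theta(X),$$

so that $\mathbb E_{\hat\rho}\,r(f_\theta)=\hat r+\hat V$. Given $\varepsilon\in(0,1)$, let

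$$\xi=\log\big(\varepsilon^{-1}\log(16N)\big)\ge1,\qquad\kappa=(\hat K+\xi)/N.$$

Introduce $\psi(\lambda)=e^{-\lambda}-1+\lambda$ and, for $u\in[0,1]$,

$$\phi(u)=\sup_{\lambda>0}\{\lambda u-\psi(\lambda)\}=u+(1-u)\log(1-u)=\sum_{n\ge2}\frac{u^n}{n(n-1)}.$$

We measure the gap between two risks by

$$D(a,b)=b\,\phi(1-a/b)=b-a-a\log(b/a)\qquad(0\le a<b),$$

with $D(a,b)=0$ for $a\ge b$. This function is nonincreasing in $a$ and nondecreasing in $b$. The ratio $\phi(u)/u^2$ is continuous and increases from $1/2$ to $1$. Hence, for $a<b$,

$$\frac{(b-a)^2}{2b}\le D(a,b)\le\frac{(b-a)^2}b\le b,\qquad b\le2a+2D(a,b),\tag{2.2}$$

and

$$\omega(c):=\inf_{0<u\le1}\frac{\phi(cu)}{\phi(u)}\longrightarrow1\quad\text{as }c\uparrow1.\tag{2.3}$$

We repeatedly use the Legendre inequality

$$\mathbb E_{\nu'}w\le K(\nu',\nu)+\log\mathbb E_\nu e^w.\tag{2.4}$$

The letter $C$ denotes constants which may change from line to line, and $\asymp$ means equality up to absolute constants.

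## 3. Randomization

This section contains classical facts (see [7,12]) in the form needed later.

**Lemma 3.1.** *Let $W_\theta(Z)\ge-2$ be jointly measurable, with $\sup_\theta\mathbb PW_\theta^2\le S$. For any procedure, with probability at least $1-\varepsilon$,*

$$\mathbb E_{\hat\rho}(\mathbb P-\bar{\mathbb P})W_\theta\le C_S\Big(\sqrt{\kappa\,\mathbb E_{\hat\rho}\mathbb PW_\theta^2}+\kappa\Big).$$

**Proof.** For $0<\lambda\le1/2$ we have $\log\mathbb Pe^{-\lambda W_\theta}\le-\lambda\mathbb PW_\theta+\lambda^2\mathbb PW_\theta^2$. By Markov's inequality, (2.4) and a union bound, the left-hand side is at most $\lambda\mathbb E_{\hat\rho}\mathbb PW_\theta^2+2\kappa/\lambda$ simultaneously for $\lambda=2^{-1},\dots,2^{-\lceil\log_2N\rceil}$. Take the best of these values. □

Applied to the square loss, the lemma gives $D(\mathbb E_{\hat\rho}r(f_\theta),\mathbb E_{\hat\rho}R(f_\theta))\le C\kappa$. A term of order $(K+\log\varepsilon^{-1})/N$ is needed even when a single function is selected.

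**Proposition 3.2.** *Let $k\ge1$, $\varepsilon\le10^{-3}$ and $0\le a<b\le1/2$ satisfy $ND(a,b)\le(k+\log\varepsilon^{-1})/400$. There exist a problem satisfying (2.1) and a procedure for which, with probability greater than $\varepsilon$,*

$$\hat r\le a,\qquad\hat V=0,\qquad\hat K\le k,\qquad\hat R=b.$$

**Proof.** See Section 6.2. □

## 4. Aggregated estimators

### 4.1. PAC-Bayesian expected risk bound

**Theorem 4.1.** *For any $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Under (2.1), for any $\varepsilon\in(0,1)$ and any aggregating procedure, with probability at least $1-\varepsilon$,*

$$ND(\hat r,\hat R)\le\Big(\frac12+\eta\Big)\hat K\log\Big(1+\frac{\hat V}{\hat R}\Big)+C_\eta(\hat K+\xi).\tag{4.1}$$

*The inequality is regarded as true when $\hat R=0$ or $\hat K=\infty$.*

**Proof.** See Section 6.1. □

**Remark 4.1.** The bound can be made observable. If $\hat R\le\hat r\vee\kappa$, the left-hand side is at most $N\kappa$. Otherwise $\hat R\ge(\hat r+\kappa)/2$. After enlarging $C_\eta$, we may therefore replace $\hat R$ by $\hat r+\kappa$ inside the logarithm. If $N\Lambda$ is the resulting right-hand side, (2.2) gives $\hat R\le\hat r+\sqrt{2\hat r\Lambda}+2\Lambda$.

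**Remark 4.2.** The procedure may depend on $\mathbb P$. So (4.1) holds simultaneously for all aggregating distributions whenever a violating one can be selected measurably, for instance when $\Theta$ is finite.

### 4.2. Optimality of the bound

Conversely, when the variance is large compared with the risk, essentially every configuration allowed by the leading term of (4.1) occurs.

**Theorem 4.2.** *For any $\eta\in(0,1/2)$ there is a constant $L_\eta$ with the following property. Let $k\ge1$, $v\le1/4$ and $0\le a<b$ satisfy $\log(1+v/b)\ge L_\eta$ and*

$$ND(a,b)\le\Big(\frac12-\eta\Big)k\log\Big(1+\frac vb\Big).$$

*Then there exist a finite model with uniform prior and a distribution with $Y\equiv1/2$, satisfying (2.1), and a procedure such that with probability at least $1-\eta$,*

$$\hat r\le a,\qquad\hat V\le v,\qquad\hat K\le k,\qquad\hat R=b.$$

*In this example $f_\pi(X)=Y$.*

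**Proof.** See Section 6.2. □

Since the best mixture has zero risk, the example applies equally to bounds on the excess risk, such as [1, Theorem 4.1].

Let $R^*=R^*_{N,\varepsilon}(a,v,k)$ be the supremum of the numbers $b$ such that, for some problem satisfying (2.1) and some procedure,

$$\mathbb P^{\otimes N}\big(\hat r\le a,\ \hat V\le v,\ \hat K\le k,\ \hat R\ge b\big)>\varepsilon.\tag{4.2}$$

This is the smallest risk guarantee that can be given from $(a,v,k)$ at confidence level $1-\varepsilon$.

**Theorem 4.3.** *Let $a,v\in[0,1/4]$, $k\ge1$ and $\varepsilon\le10^{-3}$. Put*

$$L=\log\Big(1+\frac v{a+k/N}\Big).$$

*For any $\eta>0$,*

$$\Big(\frac12-\eta\Big)kL-C_\eta k\ \le\ ND(a,R^*)\ \le\ \Big(\frac12+\eta\Big)kL+C_\eta(k+\log\varepsilon^{-1}).\tag{4.3}$$

*Moreover,*

$$R^*-a\asymp\sqrt{a\Lambda}+\Lambda,\qquad\text{where }\Lambda=1\wedge\frac{k(1+L)+\log\varepsilon^{-1}}N.\tag{4.4}$$

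**Proof.** See Section 6.3. □

In particular, suppose that $L\to\infty$ and $\log\varepsilon^{-1}=o(kL)$. Then

$$R^*\sim\frac k{2N}\log\frac{Nv}k\quad\text{if }a=0,\qquad\quad R^*-a\sim\sqrt{\frac{ak}N\log\frac va}\quad\text{if }\frac{Na}{kL}\to\infty.$$

**Remark 4.3.** The lower bounds concern guarantees valid for every procedure. They do not assert that a particular algorithm, such as KL-Boost [1], pays the logarithm.

### 4.3. Unbounded noise and excess risk

The leading term is unchanged under the exponential moment condition used in [1].

**Corollary 4.4.** *Assume that the $f_\theta$ and $f^*=\mathbb E(Y\mid X=\cdot)$ take values in $[0,1]$, and that $\mathbb Pe^{\alpha|Y-f^*(X)|}\le M_0$ for some $\alpha>0$ and $M_0>1$. Then Theorem 4.1 holds with the additional term $C(\log N)^2\log(3/\varepsilon)$ on the right of (4.1). The constants now depend on $\eta,\alpha,M_0$.*

**Proof.** See Section 6.4. □

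The corresponding factor in [1, Remark 4.10] is $(\log N)^4$. The exponent $2$ is optimal. To see this, take the single function $1/2$ and put $c=\min(M_0-1,1/2)$. Let $Y=1/2\pm\alpha^{-1}\log N$ with probability $c/(2N)$ each, and $Y=1/2$ otherwise. Then $N\hat R=c\alpha^{-2}(\log N)^2$, while $\hat r=0$ with probability at least $1/2$.

For the excess risk, a square root of the variance is needed at most until the variance reaches the risk of the best mixture.

**Corollary 4.5.** *Assume (2.1), and let $\tilde f$ minimize $R$ among mixtures. For any procedure, with probability at least $1-\varepsilon$,*

$$\hat R-R(\tilde f)\le3\big[\hat r-r(\tilde f)\big]+C\sqrt{\kappa\,\big(\hat V\wedge R(\tilde f)\big)}+C\kappa\log\Big(e+\frac{\hat V}\kappa\Big).$$

**Proof.** See Section 6.5. □

### 4.4. The case of binary classification

Theorem 4.2 relies on errors of both signs. When $Y\in\{0,1\}$, we have

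$$(Y-f_\rho)^2=\mathbb E_{\rho\otimes\rho}(Y-f_\theta)(Y-f_{\theta'}),$$

and the integrand lies in $[0,1]$. Lemma 3.1 on $\Theta^2$ then gives $D(\hat r,\hat R)\le C\kappa$, with no variance term. This is the joint error argument used for majority votes [8]. Theorem 4.2 shows that its conclusion fails for real outputs, even without noise.

## 5. Conclusion

For outputs and predictions in $[0,1]$, a bound valid for all mixtures has to pay $\frac K{2N}\log(1+V/R)$ to first order, and this amount is sufficient. Two questions remain.

- Our constant $C_\eta$ is very large. Competing with the explicit bounds of [1] on small samples requires a better second order term.
- The term $\log\log N$ in Theorem 4.1 comes from adapting to the observed quantities and is absent from Theorem 4.3. We have not proved that it is necessary.

## 6. Proofs

### 6.1. Proof of Theorem 4.1

We hide the training sample in a larger one, as in transductive PAC-Bayesian arguments [7], and cut the loss into amplitude levels, as in [10]. Paying for all levels from a single relative entropy budget is the idea of [6]. Treating a discretization error by contraction appears in [11]. The main new ingredient is Lemma 6.1, which provides both the constant $1/2$ and the dependence on the variance. Its objective function is that of the deterministic information bottleneck [14], and varying the penalty is in the spirit of [15].

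The first three steps take place in a finite setting. Let $\mathcal I=\{1,\dots,N\}\times\{1,\dots,M\}$. Let $U$ be a random element of $\{1,\dots,M\}^N$ with law $Q$, let $\mu$ be the uniform law, and put $x=1+K(Q,\mu)$. For $w:\mathcal I\to\mathbb R$, define

$$\Delta(w)=\frac1M\sum_{z\in\mathcal I}w(z)-\sum_{i=1}^Nw(i,U_i).$$

For each $z\in\mathcal I$, let $\theta\mapsto h_\theta(z)$ be measurable, with values in an interval of length one contained in $[-1,1]$. To each $U$ in the support of $Q$ is attached a distribution $\rho_U$ with $K(\rho_U,\pi)\le k$. Write

$$h_\rho=\mathbb E_\rho h_\theta,\qquad s_\rho=\mathbb E_\rho h_\theta^2,\qquad h=h_{\rho_U},\qquad s=s_{\rho_U},\qquad G=\mathbb E\sum_zs(z).$$

Partitions are partitions of the support of $Q$, and $H$ denotes their Shannon entropy under $Q$.

#### 6.1.1. First step: approximating the mixture at every scale

**Lemma 6.1.** *There are partitions $(\mathcal P_\beta)_{\beta>0}$ whose entropies $H_\beta$ are nonincreasing in $\beta$ and satisfy*

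$$\int_0^\infty H_\beta\,d\beta\le k,\qquad\text{hence }H_\beta\le k/\beta,\tag{6.1}$$

*and such that $m_\beta=\mathbb E[h\mid\mathcal P_\beta]$ has the following properties. For any $z$ and $u>0$,*

$$Q\big(|h(z)-m_\beta(z)|\ge u\mid\mathcal P_\beta\big)\le2e\cdot e^{-2u^2/\beta}.\tag{6.2}$$

*If $u^2\ge2\beta$, then also*

$$\mathbb E\,\#\{z:|h(z)-m_\beta(z)|\ge u\}\le2e^5\,G\,e^{-2u^2/\beta}.\tag{6.3}$$

**Proof.** For a nonempty event $B$, put $\rho_B=\mathbb E[\rho_U\mid B]$. For a partition, put

$$I(\mathcal P)=\sum_{B\in\mathcal P}Q(B)K(\rho_B,\pi),$$

which lies in $[0,k]$ by convexity. Let $\mathcal P_\beta$ maximize $I(\mathcal P)-\beta H(\mathcal P)$. The maximum is a convex piecewise affine function of $\beta$ with values in $[0,k]$, and $-H_\beta$ is a subgradient at $\beta$. This proves the monotonicity and (6.1).

Split a cell $B$ of $\mathcal P_\beta$ into $B'$ and $B\setminus B'$, with $p=Q(B'\mid B)\in(0,1)$. Then $I$ increases by

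$$Q(B)\big[pK(\rho_{B'},\rho_B)+(1-p)K(\rho_{B\setminus B'},\rho_B)\big],$$

while $H$ increases by at most $Q(B)\,p\log(e/p)$. Maximality gives

$$K(\rho_{B'},\rho_B)\le\beta\log(e/p).\tag{6.4}$$

Take $B'=B\cap\{h(z)-m_\beta(z)\ge u\}$, and assume that it is nonempty. The means of $h_\theta(z)$ under $\rho_{B'}$ and $\rho_B$ differ by at least $u$. In particular $u\le1$ and $\bar s:=\mathbb E[s(z)\mid B]>0$. Pinsker's inequality gives $K(\rho_{B'},\rho_B)\ge2u^2$. Together with (6.4) and the same argument for the other tail, this proves (6.2).

Under $\rho_B$, the variable $h_\theta(z)-m_\beta(z)$ is centered, is at most $1$, and has variance at most $\bar s$. Its log-Laplace transform at $\lambda>0$ is thus at most $\bar s(e^\lambda-1-\lambda)$. By (2.4),

$$K(\rho_{B'},\rho_B)\ge(\bar s+u)\log\Big(1+\frac u{\bar s}\Big)-u\ge\frac u2\log\Big(1+\frac u{\bar s}\Big)\ge\frac{u^2}2\log\frac1{\bar s},$$

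where the last step uses the concavity of the logarithm and $u\le1$. Average this lower bound and Pinsker's, with weights $2\beta/u^2$ and $1-2\beta/u^2$. Then (6.4) yields $p\le e^5\bar s\,e^{-2u^2/\beta}$. Adding the other tail, averaging over cells and summing over $z$ gives (6.3). □

#### 6.1.2. Second step: deviation inequalities

**Lemma 6.2.** *Let $\mathcal P$ be a partition.*

(i) *If $w:\mathcal I\to[0,1]$ is $\mathcal P$-measurable, then for any $\lambda>0$,*

$$\lambda\,\mathbb E\Delta(w)\le\frac{\psi(\lambda)}M\,\mathbb E\sum_zw(z)+H(\mathcal P)+x.$$

(ii) *Let $\varphi_z:\mathbb R\to\mathbb R$ be $\ell(z)$-Lipschitz, where $\varphi$ and $\ell$ are $\mathcal P$-measurable. On a cell $B$, define*

$$S=\max_{U\in B}\sum_z\ell(z)^2s(z),\qquad S'=\max_{U\in B}\sum_z\varphi_z(h(z))^2.$$

*Then, writing $\varphi(h)$ for $z\mapsto\varphi_z(h(z))$,*

$$\mathbb E\Delta(\varphi(h))\le\sqrt{8k\,\mathbb ES}+\sqrt{8(H(\mathcal P)+x)\,\mathbb ES'}.$$

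**Proof.** Both parts use the identity

$$\sum_{B\in\mathcal P}Q(B)K\big(Q(\cdot\mid B),\mu\big)=K(Q,\mu)+H(\mathcal P).\tag{6.5}$$

For a fixed $w$ with values in $[0,1]$, we have $e^{-\lambda w}\le1-(1-e^{-\lambda})w$. Hence $\log\mathbb E_\mu e^{\lambda\Delta(w)}\le\psi(\lambda)M^{-1}\sum_zw(z)$. Applying (2.4) on each cell proves (i).

For (ii), fix a cell $B$, which fixes $\varphi,\ell,S,S'$. On all of $\{1,\dots,M\}^N$, define $T=\max_\rho\Delta(\varphi(h_\rho))$, where $\rho$ ranges over the distributions attached to the points of $B$. Let $z_i=(i,U_i)$ and let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle [4, Theorem 11.6] give

$$\mathbb E_\mu T\le2\,\mathbb E\max_\rho\sum_i\sigma_i\varphi_{z_i}(h_\rho(z_i))\le2\,\mathbb E\max_\rho\sum_i\sigma_i\ell(z_i)h_\rho(z_i).$$

By (2.4), for any $\lambda>0$ the last maximum is at most

$$\frac{\lambda S}2+\frac k\lambda+\frac1\lambda\log\mathbb E_\pi\exp\sum_i\Big(\lambda\sigma_i\ell(z_i)h_\theta(z_i)-\frac{\lambda^2}2\ell(z_i)^2h_\theta(z_i)^2\Big).$$

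The logarithm has nonpositive mean by Jensen's inequality. Therefore $\mathbb E_\mu T\le\sqrt{8kS}$.

Let $T_i$ be the minimum of $T$ over the $i$-th coordinate. Using a maximizing $\rho$, we see that $\sum_i(T-T_i)^2\le2S'$. For a function of independent variables, a bound $\sum_i(T-T_i)^2\le v$ implies an upper tail $e^{-t^2/(2v)}$ above the mean [4, Theorem 6.7]. Thus

$$\mathbb E_\mu\exp\big((T-\mathbb E_\mu T)_+^2/(8S')\big)\le2,$$

the case $S'=0$ being trivial. By (2.4) and Jensen's inequality,

$$\mathbb E[T\mid B]\le\sqrt{8kS}+\sqrt{8S'\big(K(Q(\cdot\mid B),\mu)+1\big)}.$$

Since $\Delta(\varphi(h))\le T$ on $B$, the result follows from the Cauchy–Schwarz inequality and (6.5). □

#### 6.1.3. Third step: decomposition of the square loss

**Proposition 6.3.** *For any $\gamma\in(0,1/5]$ and $\delta\in(0,1)$ there is $\Gamma_0=\Gamma_0(\gamma,\delta)$ such that, for any $\Gamma\ge\Gamma_0$ and $\lambda>0$,*

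$$\lambda\,\mathbb E\Delta(h^2)\le(1+\delta)\psi(\lambda)\frac AM+(1+\gamma)^2\Gamma k+x+\lambda\sqrt A\,\big(\delta\sqrt{\Gamma k}+8\sqrt x\big),$$

*where $A=\mathbb E\sum_zh(z)^2+G\,e^{-2(1-3\gamma)^2\Gamma}$.*

**Proof.** We may assume $G>0$. In this proof, $C$ depends only on $\gamma$. We use an integer $g\ge2$ and put $\tau=\gamma4^{-g}$. The integer $g$ will be chosen large, and then $\Gamma_0\ge g$ large in terms of $\gamma,\delta,g$.

Let $t_j=(1+\gamma)^{-j}$, and let $J$ be the first index with $t_J\le e^{-\Gamma}$. Thus $J\le C\Gamma$. For $1\le j\le J$, put

$$q_j(y)=(y^2\wedge t_{j-1}^2)-(y^2\wedge t_j^2),\qquad b_j=t_{j-1}^2-t_j^2\le t_j^2.$$

The function $q_j$ is $3t_j$-Lipschitz, takes values in $[0,b_j]$ and vanishes on $[-t_j,t_j]$. Let $\mathcal P^j,H^j,m^j$ be the objects of Lemma 6.1 for $\beta=t_j^2/\Gamma$. Since $b_j=(1+\gamma)^2(t_j^2-t_{j+1}^2)$, (6.1) and the monotonicity of $H_\beta$ give

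$$\sum_jb_jH^j\le(1+\gamma)^2\Gamma k.\tag{6.6}$$

Let $\mathcal N_j=\{z:|m^j(z)|>\gamma t_j\}$ and $n_j=t_j^2\,\mathbb E|\mathcal N_j|$. For large $\Gamma$, (6.2) implies $Q(z\in\mathcal N_j)\le2Q(|h(z)|>\gamma t_j/2)$. Summing a geometric series, we get

$$\sum_jn_j\le CA.\tag{6.7}$$

Set $d_j(z)=\tau t_j$ on $\mathcal N_j$ and $d_j(z)=(1-\gamma)t_j$ elsewhere. Let

$$\mathcal X_j=\{z:|h(z)-m^j(z)|\ge d_j(z)-\tau t_j/2\}.$$

Apply (6.2) on $\mathcal N_j$ with $u=\tau t_j/2$, and (6.3) elsewhere with $u=(1-2\gamma)t_j$. By the definition of $A$,

$$t_j^2\,\mathbb E|\mathcal X_j|\le2e\,n_je^{-\tau^2\Gamma/2}+2e^5Ge^{-2(1-2\gamma)^2\Gamma}\le CAe^{-\tau^2\Gamma/2}.\tag{6.8}$$

At the point $z$, let $\Pi_j$ be the projection onto the interval with center $m^j(z)$ and radius $d_j(z)$. We decompose $h^2=w_1+w_2+w_3+w_4$, where

$$w_1=\sum_jq_j(m^j),\qquad w_2=\sum_j\big[q_j(\Pi_jh)-q_j(m^j)\big],$$

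$$w_3=\sum_j\big[q_j(h)-q_j(\Pi_jh)\big],\qquad w_4=h^2\wedge t_J^2.$$

As a function of $h(z)$, the $j$-th term of $w_2$ vanishes identically for $z\notin\mathcal N_j$. For $z\in\mathcal N_j$ it is $3t_j$-Lipschitz and bounded by $3\tau t_j^2$. The $j$-th term of $w_3$ is bounded in absolute value by $t_j^2\mathbb 1_{\mathcal X_j}$.

*The term $w_1$.* These remarks, with (6.7) and (6.8), show that

$$\mathbb E\sum_zw_1(z)\le A\big(1+C\tau+C\Gamma e^{-\tau^2\Gamma/2}\big)\le(1+\delta)A$$

when $g$ and then $\Gamma_0$ are large. Apply Lemma 6.2(i) to $q_j(m^j)/b_j$, multiply by $b_j$ and sum. By (6.6) and $\sum_jb_j\le1$,

$$\lambda\,\mathbb E\Delta(w_1)\le(1+\delta)\psi(\lambda)A/M+(1+\gamma)^2\Gamma k+x.\tag{6.9}$$

*The term $w_2$.* Cut $\{1,\dots,J\}$ into $\lceil J/g\rceil\le C\Gamma/g$ groups of at most $g$ consecutive indices. For a group $\mathcal G$, let $t_{\mathcal G}$ be its largest level and $n_{\mathcal G}=\sum_{j\in\mathcal G}n_j$. Apply Lemma 6.2(ii) to the sum of its terms, using the common refinement of the $\mathcal P^j$, $j\in\mathcal G$. We may take

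$$\ell(z)=3\sum_{j\in\mathcal G}t_j\mathbb 1_{\mathcal N_j}(z)\le C\max_{j\in\mathcal G}t_j\mathbb 1_{\mathcal N_j}(z),$$

and we have $|\varphi_z|\le\tau t_{\mathcal G}\ell(z)$. Hence $\mathbb ES\le Cn_{\mathcal G}$ and $\mathbb ES'\le C\tau^2t_{\mathcal G}^2n_{\mathcal G}$. Since $t_{\mathcal G}^2\le C4^gb_j$ for $j\in\mathcal G$, the group contributes at most

$$C\sqrt{kn_{\mathcal G}}+C\tau2^g\Big(n_{\mathcal G}\sum_{j\in\mathcal G}b_j(H^j+x)\Big)^{1/2}.$$

Summing with the Cauchy–Schwarz inequality, (6.6) and (6.7), we obtain

$$\mathbb E\Delta(w_2)\le C\big(g^{-1/2}+2^{-g}\big)\sqrt{A(\Gamma k+x)}.\tag{6.10}$$

*The term $w_3$.* Fix $j$, and write $t=t_j$ and $F=q_j-q_j\circ\Pi_j$. This function is $6t$-Lipschitz and bounded by $t^2$. For $l\ge1$, put

$$u_l=\tau t\,2^{-l-1},\qquad\beta_l=u_l^2/(24\Gamma l),$$

$$\mathcal E_l=\{z:|h-m_{\beta_l}|\ge u_l/4\},\qquad\mathcal D_l=\{z:|m_{\beta_l}-m^j|\ge d_j-u_l\},$$

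and $\mathcal B_l=\mathcal D_l\setminus\bigcup_{l'<l}\mathcal D_{l'}$. By (6.3) and $G\le Ae^{2\Gamma}$,

$$\mathbb E|\mathcal E_l|\le2e^5Ge^{-3\Gamma l}\le2e^5Ae^{-\Gamma l}.$$

The probability space is finite, so $\mathcal E_l$ is empty for large $l$. Every $z$ with $F(h(z))\ne0$ satisfies $|h-m^j|>d_j$, and hence belongs to some $\mathcal D_l$. Therefore $F(h)=\sum_l\mathbb 1_{\mathcal B_l}F(h)$, a finite sum.

The triangle inequality gives $\mathcal B_1\subset\mathcal E_1\cup\mathcal X_j$. For $l\ge2$, a point of $\mathcal D_l$ outside $\mathcal E_l\cup\mathcal E_{l-1}$ satisfies $|m_{\beta_{l-1}}-m^j|\ge d_j-\frac78u_{l-1}$, so it lies in $\mathcal D_{l-1}$. Thus $\mathcal B_l\subset\mathcal E_l\cup\mathcal E_{l-1}$. With (6.8), this gives for all $l\ge1$

$$t^2\,\mathbb E|\mathcal B_l|\le CAe^{-\tau^2\Gamma l/2}.$$

The function $\mathbb 1_{\mathcal B_l}F$ is measurable for the common refinement of $\mathcal P^j,\mathcal P_{\beta_1},\dots,\mathcal P_{\beta_l}$. By (6.1), this partition has entropy at most

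$$(l+1)k/\beta_l\le Cl^24^l\,\Gamma k/(\tau t)^2.$$

Lemma 6.2(ii) now yields

$$\mathbb E\Delta(\mathbb 1_{\mathcal B_l}F(h))\le C\tau^{-1}l2^le^{-\tau^2\Gamma l/4}\sqrt{A(\Gamma k+x)}.$$

Summing over $l$ and $j$, we get for large $\Gamma$

$$\mathbb E\Delta(w_3)\le C\tau^{-1}\Gamma e^{-\tau^2\Gamma/4}\sqrt{A(\Gamma k+x)}.\tag{6.11}$$

*The term $w_4$.* Partition according to the value of $1+\lfloor\sum_zs(z)/G\rfloor$. This positive integer has mean at most $2$, hence entropy at most $2\log2$. The map $y\mapsto y^2\wedge t_J^2$ is $2t_J$-Lipschitz and its square is at most $t_J^2y^2$. Since $t_J^2G\le A$, Lemma 6.2(ii) applies with $\mathbb ES\le8A$ and $\mathbb ES'\le2A$. As $x\ge1$,

$$\mathbb E\Delta(w_4)\le8\sqrt{Ak}+7\sqrt{Ax}.\tag{6.12}$$

Choose $g$, and then $\Gamma_0$, so that the coefficients of $\sqrt{A(\Gamma k+x)}$ in (6.10) and (6.11) are at most $\delta/3$ for all $\Gamma\ge\Gamma_0$, and so that $8\le\delta\sqrt{\Gamma_0}/3$. Combining (6.9)–(6.12) ends the proof. □

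#### 6.1.4. Fourth step: return to the training sample

**Proposition 6.4.** *Assume (2.1). Let $\mathbb Q$ be any distribution of the sample, and put $\bar x=1+K(\mathbb Q,\mathbb P^{\otimes N})$. Suppose that $\hat K\le k$ holds $\mathbb Q$-almost surely. Let $\bar r,\bar R,\bar v$ be the $\mathbb Q$-means of $\hat r,\hat R,\hat V$, with $\bar R>0$. Then for any $\eta>0$,*

$$ND(\bar r,\bar R)\le\Big(\frac12+\eta\Big)k\log\Big(1+\frac{\bar v}{\bar R}\Big)+C_\eta(k+\bar x).$$

**Proof.** Put $n=N\bar R$ and $u=1-\bar r/\bar R$. By (2.2), we may assume $u>0$ and $n\ge k+\bar x$.

For each $\theta$, the variable $\exp\{N(1-e^{-1})R(f_\theta)-Nr(f_\theta)\}$ has $\mathbb P^{\otimes N}$-mean at most one. Applying (2.4) to the pair formed by the sample and $\theta$ gives

$$\mathbb E_{\mathbb Q}\mathbb E_{\hat\rho}R(f_\theta)\le2\big(\bar r+\bar v+(k+\bar x)/N\big)\le4(\bar R+\bar v).\tag{6.13}$$

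The same upper bound holds for $\mathbb E_{\mathbb Q}\mathbb E_{\hat\rho}r(f_\theta)=\bar r+\bar v$.

Fix $\gamma\in(0,1/5]$, and put $M=\lceil1/\gamma\rceil$, $\delta=\gamma/\sqrt{8M}$ and

$$\Gamma=\Gamma_0(\gamma,\delta)+\frac{\log\big(4(1+\bar v/\bar R)/\gamma\big)}{2(1-3\gamma)^2}.$$

Draw the sample from $\mathbb Q$ and, independently, $U$ from $\mu$. Fill a table indexed by $\mathcal I$ by placing $Z_i$ at $(i,U_i)$ and independent draws from $\mathbb P$ elsewhere. Conditionally on the table, we are in the finite setting above. Here $h_\theta(z)=f_\theta(X_z)-Y_z$, the law $Q$ is the conditional law of $U$, and $\rho_U$ is the output of the procedure on the points selected by $U$.

The chain rule for relative entropy shows that the mean of $x$ over the table is at most $\bar x$. The added points are independent of $\hat\rho$. So, with expectations now including the table, (6.13) and the choice of $\Gamma$ give

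$$\mathbb E\Delta(h^2)=(1-1/M)\,nu,\qquad\mathbb EA\le(1+\gamma)Mn.$$

Put $y=(1+\gamma)^2\Gamma k+512M\gamma^{-2}\bar x$. Averaging Proposition 6.3 and using the Cauchy–Schwarz inequality, we obtain for all $\lambda>0$

$$\lambda(1-\gamma)nu\le(1+\gamma)^2\psi(\lambda)n+y+\lambda\gamma\sqrt{ny}.$$

If $y\ge nu^2$, then $n\phi(u)\le y$. Otherwise $\sqrt{ny}\le nu$, and optimizing in $\lambda$ gives $n\phi(cu)\le y$ with $c=(1-2\gamma)/(1+\gamma)^2$. In both cases,

$$ND(\bar r,\bar R)=n\phi(u)\le y/\omega(c).$$

The coefficient of $k\log(1+\bar v/\bar R)$ in this bound is $(1+\gamma)^2/[2(1-3\gamma)^2\omega(c)]$. By (2.3), it tends to $1/2$ as $\gamma\to0$. □

#### 6.1.5. Last step: conditioning on a violation

Take $C_\eta\ge1$, and suppose that (4.1) fails with probability greater than $\varepsilon$. On this event, put $\hat u=1-\hat r/\hat R$. Then $N\hat R\,\phi(\hat u)>\hat K+1$, so the four numbers

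$$\hat R,\qquad\phi(\hat u),\qquad\hat K+1/N,\qquad1+\hat V/\hat R$$

lie in $[1/N,N+1]$. Cut this range into intervals of ratio $1+\eta'$, where $\eta'\in(0,1)$. Some sub-event, on which each of the four numbers stays in one interval, has probability at least $\varepsilon/(C_{\eta'}\log(16N))^4$.

Let $\mathbb Q$ be $\mathbb P^{\otimes N}$ conditioned on this sub-event, and let $k$ be the supremum of $\hat K$ on it. Then $\bar x\le C_{\eta'}\xi$. The numbers $1-\bar r/\bar R$ and $\bar v/\bar R$ are weighted means of $\hat u$ and $\hat V/\hat R$. Hence Proposition 6.4 gives, at every point of the sub-event,

$$\begin{aligned}ND(\hat r,\hat R)&\le(1+\eta')^2ND(\bar r,\bar R)\\&\le(1+\eta')^3\Big(\frac12+\eta'\Big)\Big(\hat K+\frac1N\Big)\Big[\log\Big(1+\frac{\hat V}{\hat R}\Big)+\eta'\Big]+C_{\eta'}(\hat K+\xi).\end{aligned}$$

Since $N^{-1}\log(1+N)\le1$, this implies (4.1) when $\eta'$ is small and $C_\eta$ is large. We have reached a contradiction. □

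### 6.2. Proofs of Proposition 3.2 and Theorem 4.2

We need a binomial estimate with no polynomial loss in $N$.

**Lemma 6.5.** *Let $0\le q<p\le1/2$ and $y=ND(q,p)$. A binomial variable $T$ with parameters $(N,p)$ satisfies*

$$\Pr(T\le Nq)\ge\frac18\exp\Big(-\frac y{1-p}-8\sqrt y\Big).$$

**Proof.** For $q=0$, use $(1-p)^N\ge e^{-Np/(1-p)}$. For $q>0$, work under the binomial law with parameter $q$. Its log-likelihood ratio against the parameter $p$ has mean

$$N\int_q^p\frac{t-q}{t(1-t)}\,dt\le\frac y{1-p}.$$

The variance of this ratio is at most $4Nq\log^2(p/q)\le8y$, because $\log\frac{1-q}{1-p}\le\log\frac pq$ and $t^2\le2(e^t-1-t)$ for $t\ge0$. It therefore exceeds $y/(1-p)+8\sqrt y$ with probability at most $1/8$.

Greenberg and Mohri [9] proved that a binomial variable with $N$ trials and success probability greater than $1/N$ is at least its mean with probability greater than $1/4$. Applied to $N-T$, this shows that $T\le Nq$ has probability at least $1/4$ under the parameter $q$. Intersect this event with the one on which the ratio is small, and change measure. □

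**Proof of Proposition 3.2.** Let $d=\lfloor e^k\rfloor$, and let $X$ have $d$ independent Bernoulli coordinates of mean $b$. Take $Y=0$, the coordinate functions as model, and the uniform prior. Select a function of least empirical risk. Then $\hat V=0$, $\hat K\le k$ and $\hat R=b$.

By Lemma 6.5, each function independently has empirical risk at most $a$ with probability at least $p_1=\frac18e^{-k/2}\sqrt\varepsilon$. So $\hat r\le a$ with probability at least

$$\tfrac12\min(1,dp_1)\ge\min\big(\tfrac12,\tfrac1{32}e^{k/2}\sqrt\varepsilon\big)>\varepsilon.\qquad\square$$

**Proof of Theorem 4.2.** We place errors on rarely visited points, as in the coupon collector examples for consistent classifiers [2]. The constant $1/2$ is obtained by using many small errors, for which Pinsker's inequality is nearly an equality.

Put $L_b=\log(1+v/b)$, $\gamma=\eta/4$ and

$$m=\Big\lceil\frac k\gamma\Big\rceil,\qquad t^2=\frac{(1-2\gamma)k}{2m},\qquad p=\frac b{mt^2},\qquad n=\Big\lfloor\frac{\gamma v}p\Big\rfloor.$$

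When $L_\eta$ is large, we have $p\le\gamma$ and $n\ge c_\eta me^{L_b}\ge m$ for some $c_\eta>0$.

The input takes each value in $\{1,\dots,n\}$ with probability $p$, and the value $0$ otherwise. Let $Y=1/2$ and $\Theta=\{0,1\}^n$, with the uniform prior. Define $f_\theta(j)=\theta_j$ for $j\ge1$ and $f_\theta(0)=1/2$.

The procedure finds the $m$ least visited points of $\{1,\dots,n\}$. It returns the product distribution under which $\theta_j$ has mean $1/2+t$ at these points and $1/2$ elsewhere. Then $\hat R=mt^2p=b$. Since $4t^2\le2\gamma$,

$$\hat K=m\sum_{i\ge1}\frac{(2t)^{2i}}{2i(2i-1)}\le\frac{2mt^2}{1-4t^2}\le k.$$

Moreover $\mathbb E\hat V\le np/4\le\gamma v/4$, so $\hat V\le v$ with probability at least $1-\gamma/4$.

Let $q=ap/b$, and let $W$ be the number of points of $\{1,\dots,n\}$ visited at most $Nq$ times. If $W\ge m$, then $\hat r\le mt^2q=a$. By homogeneity of $D$,

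$$ND(q,p)=\frac pb\,ND(a,b)\le\frac{1-2\eta}{1-2\gamma}L_b.$$

Since $1-2\eta\le(1-\eta)(1-2\gamma)(1-\gamma)$, Lemma 6.5 gives

$$\mathbb EW\ge\frac n8\,e^{-(1-\eta)L_b-8\sqrt{L_b}}\ge2m$$

for $L_\eta$ large enough.

Given the number of visits to one point, the number of visits to another is binomial and stochastically decreasing in the first. The indicators summed in $W$ are therefore negatively correlated, and $\mathrm{Var}\,W\le\mathbb EW$. By Chebyshev's inequality, $\Pr(W<m)\le4/\mathbb EW\le2\gamma$. The total probability of failure is less than $\eta$. □

### 6.3. Proof of Theorem 4.3

Let $b>a$ satisfy (4.2). If $b\le k/N$, then $ND(a,b)\le k$. Otherwise $b\ge(a+k/N)/2$, so $\log(1+v/b)\le L+\log2$. Apply Proposition 6.4 to $\mathbb P^{\otimes N}$ conditioned on the event in (4.2). The monotonicity of $D$ gives the upper bound in (4.3).

For the lower bound, we may assume that $\eta<1/2$ and that $L$ exceeds a constant depending on $\eta$. Define $b>a$ by $ND(a,b)=(\frac12-\eta)kL$. By (2.2), $b\le(2+L)(a+k/N)$. Hence

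$$\log(1+v/b)\ge L-\log(2+L).$$

For large $L$, Theorem 4.2 applies with $\eta/2$ in place of $\eta$, and gives $R^*\ge b$.

Since $D(a,1/2)\ge1/16$, Proposition 3.2 also gives

$$ND(a,R^*)\ge\min(N,\,k+\log\varepsilon^{-1})/400.$$

Together with (4.3) and $D(a,R^*)\le1$, this shows that $D(a,R^*)\asymp\Lambda$. By (2.2), $(R^*-a)^2\asymp\Lambda R^*$, which is equivalent to (4.4). □

### 6.4. Proof of Corollary 4.4

Let $Y'$ be the projection of $Y$ onto $[0,1]$ and $\zeta=Y-Y'$, so that $|\zeta|\le|Y-f^*(X)|$. For $f$ with values in $[0,1]$,

$$(Y-f)^2=(Y'-f)^2+2\zeta(Y'-f)+\zeta^2,$$

and the three terms are nonnegative. Write accordingly $\hat R=R_1+R_2+R_3$ and $\hat r=r_1+r_2+r_3$. We control each term with failure probability $\varepsilon/3$. By (2.2), only samples with $\hat R>\hat r\vee\kappa$ need to be considered.

The second term is affine in $f$, and its second moment is at most $4R_3$. Lemma 3.1 gives $R_2-r_2\le C\sqrt{\kappa\hat R}$.

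The lower tail inequality for nonnegative variables gives $R_3-r_3\le\sqrt{2\,\mathbb P\zeta^4\log(3/\varepsilon)/N}$. Splitting at $|\zeta|=2\alpha^{-1}\log N$, we get

$$\mathbb P\zeta^4\le C\big(R_3\log^2N+1/N\big)\le C\hat R\log^2N.$$

Put $e_1=(R_1-r_1)_+$. We have shown that

$$\hat R-\hat r\le e_1+\sqrt{\hat Ry/N},\qquad y=C\big(\hat K+\xi+(\log N)^2\log(3/\varepsilon)\big).$$

Fix $\gamma\in(0,1)$. If $e_1<(1-\gamma)(\hat R-\hat r)$, then (2.2) gives $ND(\hat r,\hat R)\le y/\gamma^2$. Otherwise, since $\phi(u)/u^2$ is increasing,

$$\omega(1-\gamma)\,D(\hat r,\hat R)\le\hat R\,\phi(e_1/\hat R)\le\frac{R_1}{\hat R}D(r_1,R_1).$$

Apply Theorem 4.1 to the outputs $Y'$, with $\eta/2$ in place of $\eta$. By concavity, $(R_1/\hat R)\log(1+\hat V/R_1)\le\log(1+\hat V/\hat R)$. Taking $\gamma$ small ends the proof. □

### 6.5. Proof of Corollary 4.5

Put $W_\theta=2(\tilde f-Y)(f_\theta-\tilde f)$ and

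$$q=\mathbb P(f_{\hat\rho}-\tilde f)^2,\qquad\ell=\mathbb E_{\hat\rho}\mathbb PW_\theta.$$

Let $\hat q$ and $\hat\ell$ be the same quantities under $\bar{\mathbb P}$. Then $\hat R-R(\tilde f)=q+\ell$ and $\hat r-r(\tilde f)=\hat q+\hat\ell$. The optimality of $\tilde f$ in a convex set gives $\ell\ge0$.

We use three bounds, each with failure probability $\varepsilon/3$. First, Theorem 4.1 for the outputs $\tilde f(X_i)$, with Remark 4.1 and (2.2), gives

$$q\le2\hat q+C\kappa\log(e+\hat V/\kappa).$$

Secondly, Lemma 3.1 for the functions $(f_\theta-\tilde f)^2$ gives

$$\mathbb E_{\hat\rho}\mathbb P(f_\theta-\tilde f)^2\le2(\hat q+\hat V)+C\kappa.$$

Finally, $\mathbb PW_\theta^2\le4\min\big(R(\tilde f),\mathbb P(f_\theta-\tilde f)^2\big)$. So Lemma 3.1 for $W_\theta$, combined with the previous line, gives

$$\ell\le\hat\ell+\hat q/3+C\sqrt{\kappa\,(\hat V\wedge R(\tilde f))}+C\kappa.$$

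The result follows from $q+\ell\le q+3\ell$. □

## References

[1] J.-Y. Audibert, Aggregated estimators and empirical complexity for least square regression, Ann. Inst. H. Poincaré Probab. Statist. 40 (2004) 685–736.

[2] P. Auer, R. Ortner, A new PAC bound for intersection-closed concept classes, Machine Learning 66 (2007) 151–163.

[3] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, S. Rao, An improved lower bound for sparse reconstruction from subsampled Walsh matrices, Discrete Analysis (2023).

[4] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[5] S. Brugiapaglia, S. Dirksen, H.C. Jung, H. Rauhut, Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs, arXiv:2005.06994.

[6] W. Burstein, A. Iosevich, B. Krause, Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568.

[7] O. Catoni, PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning, Institute of Mathematical Statistics, 2007.

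[8] P. Germain, A. Lacasse, F. Laviolette, M. Marchand, J.-F. Roy, Risk bounds for the majority vote: from a PAC-Bayesian analysis to a learning algorithm, J. Mach. Learn. Res. 16 (2015) 787–860.

[9] S. Greenberg, M. Mohri, Tight lower bound on the probability of a binomial exceeding its expectation, Statist. Probab. Lett. 86 (2014) 91–98.

[10] I. Haviv, O. Regev, The restricted isometry property of subsampled Fourier matrices, in: Proc. SODA, 2016.

[11] K.G. Larsen, N. Schalburg, Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets, arXiv:2511.20407.

[12] M. Seeger, PAC-Bayesian generalisation error bounds for Gaussian process classification, J. Mach. Learn. Res. 3 (2002) 233–269.

[13] N. Srebro, K. Sridharan, A. Tewari, Smoothness, low noise and fast rates, in: Advances in Neural Information Processing Systems 23, 2010.

[14] D.J. Strouse, D.J. Schwab, The deterministic information bottleneck, Neural Computation 29 (2017) 1611–1630.

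[15] R. van Handel, Chaining, interpolation, and convexity, J. Eur. Math. Soc. 20 (2018) 2413–2435.
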